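# MINIMAX RATES FOR GENERALIZED QUANTILES OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $U(t)$ be the smallest volume of a convex set of probability at least $t$. We study the estimation of $U(t)$ from $n$ observations whose density on $[0,1]^d$, $d\ge3$, is bounded away from zero and has Hölder smoothness $s\ge0$, where $s=0$ means boundedness only. For $d=3$ the minimax rate is $n^{-1/2}(\log n)^{3/4}$. For $d\ge4$ it is $n^{-(2s+2)/(4s+d+1)}$ if $(d-5)s<2$, and otherwise $n^{-(s+2)/(2s+d)}$ up to logarithmic factors. The empirical generalized quantile of Einmahl and Mason is rate optimal over these classes exactly when $d=3$ or $s=0$. When $(d-5)s<2$, the same rates govern the testing of uniformity.

## 1. Introduction and main results

Einmahl and Mason (1992) proposed to summarize a multivariate distribution by the size of the smallest set in a given class that carries a given probability. They proved that the empirical version converges at the rate $n^{-1/2}$ when, among other conditions, the class is a Donsker class. Their last example notes that this covers the convex sets in the plane, but not in higher dimensions. This leaves open whether the fault lies with the empirical quantile or with the problem itself. We show that it lies with the problem, even for very smooth densities, and we find the rates that replace $n^{-1/2}$.

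Let $X_1,\dots,X_n$ be independent with density $f$ on $I^d=[0,1]^d$, law $P=P_f$ and empirical measure $P_n$. Let $\mathbb A$ be the class of nonempty closed convex subsets of $I^d$, and let $\lambda$ be Lebesgue measure. The generalized quantile function is

$$U_f(t)=\inf\{\lambda(A):P_f(A)\ge t,\ A\in\mathbb A\},\qquad 0<t<1. \tag{1.1}$$

Replacing $P_f$ by $P_n$ gives the empirical quantile function $U_n$. For the uniform density, $U_f(t)=t$.

Let $\|f\|_0$ be the supremum norm. For $s>0$ put $p=\lceil s\rceil-1$. Then $\|f\|_s$ is the largest of the supremum norms of the derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. For $M>1$ let $\mathbb F(s,M)$ be the set of densities on $I^d$ with $f\ge1/M$ and $\|f\|_s\le M$. The minimax risk is

$$\mathcal R_n=\inf_{\hat U}\ \sup_{f\in\mathbb F(s,M)}E_f|\hat U-U_f(t)|,$$

where the infimum is over all estimators. Set

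$$r_n=\begin{cases}n^{-1/2}(\log n)^{3/4},&d=3,\\ n^{-(2s+2)/(4s+d+1)},&d\ge4,\end{cases}\qquad\qquad r_n^*=n^{-(s+2)/(2s+d)}. \tag{1.2}$$

**THEOREM 1.1.** *Let $d\ge3$, $s\ge0$, $M>1$ and $0<t<1$. There are constants $c,C>0$ such that for all large $n$,*

$$c\,r_n\le\mathcal R_n\le C\,r_n\qquad\text{if }(d-5)s<2, \tag{1.3}$$

$$c\,r_n^*(\log n)^{-2}\le\mathcal R_n\le C\,r_n^*\log n\qquad\text{if }(d-5)s\ge2. \tag{1.4}$$

*The upper bounds also hold for the loss $\sup_{0<t<1}|\hat U(t)-U_f(t)|$. The maximal risk of $U_n(t)$ is of order $\mathcal R_n$ if and only if $d=3$ or $s=0$.*

In every case $n^{1/2}\mathcal R_n\to\infty$. Statement (1.3) covers all $s$ when $d\le5$, and all $d\ge3$ when $s=0$. Its lower bound comes from a stronger fact about the uniform distribution.

**THEOREM 1.2.** *Let $d\ge3$, $s\ge0$, $0<t<1$ and $0<\delta<1$. There is a $c>0$ such that for all large $n$ one can find a probability measure $\pi_n$ on the densities satisfying*

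$$\|f-1\|_s\le\delta\qquad\text{and}\qquad U_f(t)\le t-c\,r_n, \tag{1.5}$$

*for which the total variation distance between $\int P_f^n\,\pi_n(df)$ and $\lambda^n$ is at most $\delta$.*

**REMARK 1.1.** The level sets of the least favorable densities need not be convex. We make no claim about the minimax rate under shape restrictions such as log-concavity. The logarithmic factor in (1.4) is also left undetermined.

*Discussion.* Earlier work, such as Polonik (1997) and Berthet and Einmahl (2022), concerns empirical minimum volume sets and their volumes. The error of $P_n$ over convex sets was studied by Stute (1977) and Dudley (1982). The bounds of Kur, Dagan and Rakhlin (2019) and Han (2021) are $n^{-1/2}\log n$ for $d=3$ and $n^{-2/(d+1)}$ for $d\ge4$. Thus the upper bound in (1.3) is known for $s=0$, $d\ge4$.

These results do not limit other estimators of the single number $U_f(t)$. Plug-in estimators of functionals can often be beaten. The gain is a power of $n$ for the volume of a convex support [Baldin and Reiß (2016)], and a power of $\log n$ for $L_1$ norms [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)]. The closest lower bounds known to us are those of Liang (2019) and Niles-Weed and Rigollet (2022) for suprema over classes of smooth functions. They rest on moment matching and lose logarithmic factors. We use that method for (1.4).

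Theorem 1.2 needs a different construction. We put a thin layer of extra mass just inside a convex surface and remove as much just outside. The surface is random at every scale. Two such perturbations are almost orthogonal where their surfaces cross at an angle, so only near tangencies matter. Roughly, when the scale is refined by a factor $\ell$, a cell splits into $\ell^{d-1}$ cells. In each of them the heights still agree with probability $\ell^{-2}$ and the slopes with probability $\ell^{-(d-1)}$. Near tangencies therefore die out like a subcritical branching process, in every dimension.

Bounding a likelihood ratio by an exponential moment of an overlap is the method of Ingster and Suslina (2003). Arias-Castro, Candès, Helgason and Zeitouni (2008) applied it to planted paths. Orthogonality of layers with different slopes is familiar from curvelets [Candès and Donoho (2004)]. The exponent $3/4$ arises as in the grid matching theorem of Leighton and Shor (1989). For $d=3$ we adapt Talagrand's proof of that theorem, as well as the idea of accumulating gains along a martingale, for which see Ding and Wirth (2023).

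## 2. Examples

We first prove two propositions, which contain all our upper bounds. Write $D=d-1$ and $\|\mu\|_{\mathbb A}=\sup_{A\in\mathbb A}|\mu(A)|$. Constants $c,C$ may change from line to line and never depend on $n$ or on $f\in\mathbb F(s,M)$.

**PROPOSITION 2.1.** *If $f\ge1/M$, then $U_f$ is $M$-Lipschitz. If $\hat P$ is any real function on $\mathbb A$ and $\hat U(t)=1\wedge\inf\{\lambda(A):\hat P(A)\ge t\}$, then*

$$\sup_{0<t<1}|\hat U(t)-U_f(t)|\le M\|\hat P-P_f\|_{\mathbb A}.$$

**PROOF.** Extend $U_f$ by $0$ for $t\le0$ and by $1$ for $t\ge1$. Any $A\in\mathbb A$ can be enlarged through its parallel sets in $I^d$ until it has gained volume $M\varepsilon$ or fills the cube. In the first case it gains probability at least $\varepsilon$. Hence $U_f(t+\varepsilon)\le U_f(t)+M\varepsilon$. With $\varepsilon=\|\hat P-P_f\|_{\mathbb A}$ we also have $U_f(t-\varepsilon)\le\hat U(t)\le U_f(t+\varepsilon)$. □

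**PROPOSITION 2.2.** *Let $d\ge3$. There is an estimator $\hat P$ such that, uniformly over $\mathbb F(s,M)$,*

$$E\|\hat P-P_f\|_{\mathbb A}\le\begin{cases}Cr_n,&(d-5)s<2,\\ Cr_n^*\log n,&(d-5)s\ge2.\end{cases}$$

*If $d=3$ or $s=0$, one may take $\hat P=P_n$.*

The proof uses three known results.

**FACT 2.1** [Bronshtein (1976)]. For $0<\eta\le1$, the class $\mathbb A$ has an $\eta$-net in the Hausdorff metric with at most $\exp(C\eta^{-D/2})$ elements.

**FACT 2.2** [Bernstein's inequality and Lemma 2.2.10 of van der Vaart and Wellner (1996)]. For a family of at most $e^H$ functions, $H\ge1$, each with $|\psi|\le B$ and $P\psi^2\le\sigma^2$,

$$E\max|(P_n-P)\psi|\le C\{\sigma(H/n)^{1/2}+BH/n\}.$$

**FACT 2.3** [the ellipsoid theorem; Talagrand (2014), Section 4.1]. The set $\{x\in\ell^2:\sum i^2x_i^2\le1\}$ has nested partitions, indexed by $k\ge0$, with at most $2^{2^k}$ cells and the following property. If $e_k(x)$ is the diameter of the cell of level $k$ containing $x$, then $\sum_k(2^ke_k(x))^2\le C$ for all $x$.

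We also need some geometry. Let $N(A,\eta)$ be the set of points within distance $\eta$ of $\partial A$. If $A,A'\in\mathbb A$ are within Hausdorff distance $\eta$, then $A\triangle A'\subset N(A,\eta)$. For every cube $Q$ of side $b$,

$$\lambda(N(A,\eta)\cap Q)\le C\eta b^D. \tag{2.1}$$

This follows from the coarea formula, since the inner and outer parallel sets of $A$ are convex and a convex surface has area at most $2db^D$ inside $Q$.

Put $\eta_i=2^{-i}$, and let $A_i$ be a point nearest to $A$ in the $\eta_i$-net. Let $\Delta_0=1_{A_0}$ and $\Delta_i=1_{A_i}-1_{A_{i-1}}$. As $A$ varies, there are at most $\exp(C\eta_i^{-D/2})$ functions $\Delta_i$, and by (2.1),

$$\int_Q|\Delta_i|\le C\eta_ib^D\quad\text{for all cubes $Q$ of side $b\le1$}. \tag{2.2}$$

**PROOF OF PROPOSITION 2.2.** When $d=3$ we may assume $s=0$. Put $h=n^{-2/(4s+d+1)}$, and let $m$ be the largest integer with $\eta_m\ge h$. If $s=0$, Fact 2.2 applied to the sets $N(A_m,\eta_m)$ gives

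$$E\sup_A(P_n+P)(A\triangle A_m)\le Ch. \tag{2.3}$$

For $i\le m$ we have $n\eta_i^{1+D/2}\ge1$. If $d\ge4$, Fact 2.2 and (2.2) therefore give

$$E\sup_A|(P_n-P)(A_m)|\le Cn^{-1/2}\sum_{i\le m}\eta_i^{(3-d)/4}\le Ch^{s+1}=Cr_n. \tag{2.4}$$

*Case 1: $d\ge4$, $s=0$.* Combine (2.3) and (2.4).

*Case 2: $d\ge4$, $s>0$.* For dyadic $b$, let $\Pi_b$ be the orthogonal projection of $L_2(I^d)$ onto the functions that are polynomials of degree at most $\lceil s\rceil$ on each dyadic cube of side $b$. Then $\|\Pi_bf-f\|_0\le Cb^s$, and $|\Pi_b\psi|\le Cb^{-d}\int_Q|\psi|$ on each such cube $Q$.

Put $b_*=n^{-1/(2s+d)}$. Let $b_i$ be the largest power of $2$ not exceeding

$$\min\{(n\eta_i^{D/2})^{-1/(2s+1)},\ b_*\}.$$

The first entry attains the minimum exactly when $\eta_i\ge b_*^2$. Define

$$\hat P(A)=P_n(A_m)+\sum_{m<i\le\log_2n}P_n(\Pi_{b_i}\Delta_i).$$

Omitting the terms with $i>\log_2n$ costs at most $C/n$.

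Suppose $b_*^2\le\eta_i<h$. The bias of the $i$th term is $|\int\Delta_i(\Pi_{b_i}f-f)|\le C\eta_ib_i^s$. By (2.2),

$$|\Pi_{b_i}\Delta_i|\le C\eta_i/b_i,\qquad\int(\Pi_{b_i}\Delta_i)^2=\int\Delta_i\Pi_{b_i}\Delta_i\le C\eta_i^2/b_i.$$

Fact 2.2 applies with $H/n\le Cb_i^{2s+1}$. It bounds the expected maximal stochastic error by $C\eta_ib_i^s$ as well. Moreover,

$$\eta_ib_i^s\le r_n(\eta_i/h)^\nu,\qquad\nu=\frac{2-(d-5)s}{4s+2},\qquad r_n(b_*^2/h)^\nu=r_n^*. \tag{2.5}$$

The terms with $\eta_i<b_*^2$ share one bandwidth $b\asymp b_*$. They equal $\int\Delta_i\hat f$, where $\hat f$ is the projection density estimator with that bandwidth. Fact 2.2, applied to its $O(b^{-d})$ coefficients, gives $E\|\hat f-f\|_0\le Cb_*^s\log n$. These terms thus contribute at most $Cb_*^{s+2}\log n=Cr_n^*\log n$.

If $\nu>0$, the bounds (2.5) sum to $O(r_n)$, and $r_n^*\log n=o(r_n)$. If $\nu\le0$, there are $O(\log n)$ of them, each at most $r_n^*$, and $r_n\le r_n^*$. Together with (2.4), this settles Case 2.

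*Case 3: $d=3$.* Let $A^+=\{x\in\mathbb R^3:\operatorname{dist}(x,A)\le2\}$. The map $x\mapsto x+2\nabla\operatorname{dist}(x,A')$ sends $A\setminus A'$ into $A^+\setminus A'^+$. It does not decrease distances, because $\operatorname{dist}(\cdot,A')$ is convex. Hence $\lambda(A\triangle A')\le\lambda(A^+\triangle A'^+)$.

The set $A^+$ lies between the balls of radii $1$ and $3$ about the center of the cube. Let $R_A$ be its radial function about that point. Then

$$\lambda(A\triangle A')\le C\|R_A-R_{A'}\|_{L_2(S^2)}. \tag{2.6}$$

Near $\partial A^+$ the gradient of $\operatorname{dist}(\cdot,A)$ is Lipschitz, uniformly in $A$. On $\partial A^+$ its radial component is at least $1/3$. By the implicit function theorem, the $R_A$ have uniformly bounded and uniformly Lipschitz gradients. They therefore lie in a ball of the Sobolev space $H^2(S^2)$. In spherical harmonics this ball is an ellipsoid with semiaxes $O(1/i)$, so Fact 2.3 applies.

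Use it to partition the $\eta_m$-net, which has at most $\exp(Cn^{1/2})$ elements. Choose one set in each cell, and let $A^{(k)}$ be the one in the cell of level $k$ containing $A$. Let $2^K\le n^{1/2}<2^{K+1}$. By (2.6) and Fact 2.2, the expected maxima of $|(P_n-P)(A^{(0)})|$ and $|(P_n-P)(1_A-1_{A^{(K)}})|$ are $O(n^{-1/2})$.

For $u\ge2$, Bernstein's inequality and a union bound show that, outside an event of probability $Ce^{-u}$, all $A$ in the net and all $k\ge1$ satisfy

$$|(P_n-P)(1_{A^{(k)}}-1_{A^{(k-1)}})|\le Cu\{(2^ke_{k-1}(R_A)/n)^{1/2}+2^k/n\}.$$

By Hölder's inequality and Fact 2.3, the sum over $k\le K$ is at most $Cun^{-1/2}K^{3/4}$. Integrate over $u$ and use (2.3). □

**EXAMPLE 1** (Goodness of fit). Let $d\ge3$ and $(d-5)s<2$. Consider testing $f=1$ against those $f\in\mathbb F(s,M)$ with $\sup_t|U_f(t)-t|\ge\varepsilon_n$. By the two propositions and Markov's inequality, both error probabilities can be made to vanish if $\varepsilon_n/r_n\to\infty$. By Theorem 1.2, if $\varepsilon_n/r_n\to0$, the minimal power of any test exceeds its size by at most $o(1)$. When $d=3$ or $s=0$, the largest deviation of the generalized $Q$-$Q$ plot from the diagonal is thus a rate optimal test statistic.

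**EXAMPLE 2** (Excess mass and discrepancy). For every $f$,

$$t-U_f(t)\le\sup_{A\in\mathbb A}\{P_f(A)-\lambda(A)\}\le\|P_f-\lambda\|_{\mathbb A}. \tag{2.7}$$

The middle term is Hartigan's (1987) convex excess mass at level $1$. Each lower bound in Section 3 compares two hypotheses, with the left side large under one and the right side small under the other. Hence (1.3) and (1.4) hold for all three functionals in (2.7). They also hold for estimating $P_f$ in the norm $\|\cdot\|_{\mathbb A}$. So when $(d-5)s<2$, one quantile is as hard to estimate as the probabilities of all convex sets together.

**EXAMPLE 3** (The empirical quantile under uniformity). Let $d\ge4$. Apply Theorem 1.2 with $s=0$ and $\delta=1/4$, so that $r_n=n^{-2/(d+1)}$. If $f$ satisfies (1.5), Proposition 2.1 provides an $A\in\mathbb A$ with

$$P_f(A)\ge t+cr_n/8,\qquad\lambda(A)\le t-cr_n/2.$$

By Chebyshev's inequality, $P_n(A)\ge t$ with probability tending to $1$, uniformly in such $f$. Hence $U_n(t)\le t-cr_n/2$ with probability tending to $1$ under the mixture, and with probability at least $3/4-o(1)$ under $\lambda^n$. Therefore

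$$E|U_n(t)-t|\ge c'n^{-2/(d+1)}\qquad\text{when }f=1. \tag{2.8}$$

## 3. Proofs of the theorems

Write the points of $I^d$ as $(x,y)$ with $x\in I^D$. Put

$$a=\frac{t(1-t)}{8d},\qquad q(x)=\frac{1+t}2-a|x|^2.$$

The layer $\{|y-q(x)|\le a\}$ over $I^D$ is contained in $I^d$. Matrices carry the Frobenius norm.

**LEMMA 3.1.** *Suppose $f=1$ outside this layer. Let $u$ be a smooth function on $I^D$ with $|u|\le a$ and $|\nabla^2u|\le2a$. If $0\le\Gamma\le t/2$ and*

$$\int_{\{y\le q(x)+u(x)\}}(f-1)\,d\lambda\ge\Gamma,$$

*then $U_f(t)\le t-\Gamma$.*

**PROOF.** The function $q+u$ is concave, and the layer lies above the level $z_0=(1+t)/2-da>t$. For $0\le z\le z_0$, the set $A(z)=\{z\le y\le q(x)+u(x)\}$ belongs to $\mathbb A$ and satisfies $P_f(A(z))\ge\lambda(A(z))+\Gamma$. Since $\lambda(A(0))>t$ and $\lambda(A(z_0))\le(d+1)a\le t/2$, some $A(z)$ has volume $t-\Gamma$. □

We next construct the random surface. Let $\ell\ge4$ be an even integer, to be fixed in Proposition 3.1. Let $\varphi$ be smooth, with compact support in $(-1,1)^D$, and equal to $1$ near $[-\frac12,\frac12]^D$.

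For $k\ge1$ and $j\in\mathbb Z^D$, let $\Lambda_{kj}$ be a random affine function on $\mathbb R^D$ whose $d$ coefficients are independent and uniform on $[-c_0,c_0]$. These functions are independent, except that $\Lambda_{kj}$ depends on $j$ only modulo $\ell^k$. Put

$$Z_k(\xi)=\sum_j(\varphi\Lambda_{kj})(\xi-j),$$

a function on the torus $\mathbb T_k=\mathbb R^D/\ell^k\mathbb Z^D$. For small $c_0$ it has the following properties, with constants independent of $k$ and $\ell$.

(Z₁) $Z_k$ is centered, $|Z_k|\le1$, $|\nabla Z_k|\le1$, and each higher derivative is bounded by a constant.

(Z₂) For each $\xi$, the vector $(Z_k(\xi),\nabla Z_k(\xi))$ has a density bounded by a constant.

(Z₃) The unit lattice cubes of $\mathbb T_k$ fall into $2^D$ classes, and the restrictions of $Z_k$ to the cubes of one class are independent.

For (Z₂), condition on all $\Lambda_{kj}$ except one with $j$ nearest to $\xi$. For (Z₃), classify the cubes by parity. The restriction to a cube involves only the $\Lambda_{kj}$ at its vertices.

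Let $\alpha=2$ if $d=3$, and $\alpha=2-1/d$ if $d\ge4$. For $0<\varepsilon\le1$ set

$$\rho_k=\ell^{-k},\qquad h_k=\varepsilon\rho_k^\alpha,\qquad u_k(x)=\sum_{i=1}^kh_iZ_i(x/\rho_i),\qquad u_0=0.$$

A bar denotes an independent copy. The rescaled difference of two surfaces is

$$v_k(\xi)=(u_{k-1}-\bar u_{k-1})(\rho_k\xi)/h_k,\qquad\xi\in\mathbb T_k.$$

It does not depend on $\varepsilon$. With $\zeta_k=Z_k-\bar Z_k$,

$$v_1=0,\qquad v_{k+1}(\ell\xi)=\ell^\alpha(v_k+\zeta_k)(\xi). \tag{3.1}$$

Iterating (3.1) bounds the derivatives of order $i>\alpha$:

$$|\nabla^iv_k|\le C_i\sum_{p\ge1}\ell^{(\alpha-i)p}\le C_i'. \tag{3.2}$$

We measure near tangencies by $S_k=\int_{\mathbb T_k}V(v_k)\,d\xi$, where

$$V(v)=\begin{cases}1\{|v|\le8\}\,(1+|\partial_1^2v|)\,(1+|\partial_1v|)^{-2},&d=3,\\ 1\{|v|\le8\}\,(1+|\nabla v|)^{-d},&d\ge4.\end{cases}$$

**PROPOSITION 3.1.** *There are $\ell$ and $\theta_0>0$, depending only on $d$, such that for all $L\ge1$ and $0\le\theta\le\theta_0$,*

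$$E\exp\Big(\theta\sum_{k=1}^LS_k\Big)\le\exp(2\theta\ell^D).$$

**PROOF.** In this proof $C$ does not depend on $\ell$. Let $E_k$ be expectation given $\zeta_1,\dots,\zeta_{k-1}$, which determine $S_1,\dots,S_k$. We first show that

$$E_kS_{k+1}\le C\ell^{-1}S_k. \tag{3.3}$$

If $d=3$, put $m=1$ and $\partial=\partial_1$. If $d\ge4$, put $m=D$ and $\partial=\nabla$. By (3.1),

$$S_{k+1}=\ell^D\int_{\mathbb T_k}\frac{1\{|v_k+\zeta_k|\le8\ell^{-\alpha}\}\;J_k}{(1+\ell^{\alpha-1}|\partial v_k+\partial\zeta_k|)^{m+1}}\,d\xi. \tag{3.4}$$

Here $J_k=1$ for $d\ge4$. For $d=3$,

$$J_k=1+|\partial_1^2(v_k+\zeta_k)|\le C(1+|\partial_1^2v_k|).$$

The integrand vanishes unless $|v_k(\xi)|\le8$. By (Z₁) and (Z₂), its conditional expectation, with the factor $J_k$ removed, is at most

$$C\ell^{-\alpha}\int_{\{p\in\mathbb R^m:|p|\le2\}}\frac{dp}{(1+\ell^{\alpha-1}|\partial v_k+p|)^{m+1}}\le\frac{C\ell^{-\alpha-m(\alpha-1)}}{(1+|\partial v_k|)^{m+1}}.$$

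For the last step, integrate over all of $\mathbb R^m$ when $|\partial v_k|\le4$, and use $|\partial v_k+p|\ge|\partial v_k|/2$ otherwise. In both cases $D-\alpha-m(\alpha-1)=-1$, and (3.3) follows. Fix $\ell$ so that $E_kS_{k+1}\le S_k/4$.

Next, the integral of $V(v_k)$ over any unit cube is at most $C$. This is clear for $d\ge4$. For $d=3$, consider a unit segment in the first coordinate direction. If $\partial_1^2v_k$ has a zero on it, then $|\partial_1^2v_k|\le C$ on the segment by (3.2). Otherwise $\partial_1v_k$ is monotone there, and

$$\int|\partial_1^2v_k|(1+|\partial_1v_k|)^{-2}\,d\xi_1\le2.$$

Split (3.4) as $\sum_QY_Q$ over the unit lattice cubes of $\mathbb T_k$. The bound just proved, applied to $v_{k+1}$, gives $0\le Y_Q\le C\ell^D$. Hence $E_ke^{\kappa Y_Q}\le\exp(2\kappa E_kY_Q)$ whenever $0\le\kappa\le(C\ell^D)^{-1}$. Use independence within each class of (Z₃) and Hölder's inequality across the classes. For $\theta\le\theta_0=(2^{D+1}C\ell^D)^{-1}$ this yields

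$$E_k\exp(2\theta S_{k+1})\le\exp(4\theta E_kS_{k+1})\le\exp(\theta S_k).$$

Thus $\exp(\theta\sum_{i<k}S_i+2\theta S_k)$ is a supermartingale. Since $S_1=\ell^D$, the assertion follows. □

We now attach a density to the surface. Choose a smooth function $W$ supported in $[-3,3]$ and an index set $\mathcal K$ as follows.

- If $d=3$, let $W\ge0$ with $W=1$ on $[-2,2]$, and let $\mathcal K=\{1,\dots,L\}$.
- If $d\ge4$, let $W(0)=1$ and $W=W_0^{(d)}$ for a smooth $W_0$ supported in $[-3,3]$, and let $\mathcal K=\{L\}$.

For $\gamma>0$ define

$$\Phi_k(x,y)=\gamma W\Big(\frac{y-q(x)-u_{k-1}(x)}{h_k}\Big),\qquad g_k=\partial_y\Phi_k,\qquad g=\sum_{k\in\mathcal K}g_k. \tag{3.5}$$

Assume $5\varepsilon\le a$. Then the $\Phi_k$ vanish outside the layer, and $\int g=0$.

**LEMMA 3.2.** *With $C$ independent of $\varepsilon$, $\gamma$ and $L$,*

$$\Big|\int g\bar g\,d\lambda\Big|\le C\,\frac{\gamma^2\rho_L^D}{h_L}\sum_{k=1}^LS_k.$$

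**PROOF.** Let $j\le k$ belong to $\mathcal K$, and put $\tau=h_k/h_j$. The substitutions $y=q+\bar u_{k-1}+h_kz$ and $x=\rho_j\xi$ give

$$\int g_j\bar g_k\,d\lambda=\frac{\gamma^2\rho_j^D}{h_j}\int_{\mathbb T_j}K_\tau(w)\,d\xi, \tag{3.6}$$

where

$$w(\xi)=\frac{(u_{j-1}-\bar u_{k-1})(\rho_j\xi)}{h_j},\qquad K_\tau(w)=\int W'(\tau z-w)W'(z)\,dz.$$

The paraboloid has cancelled and $w$ is periodic, so integration by parts produces no boundary terms.

*Case 1: $d=3$.* We have $K_\tau=G_\tau'$, where $G_\tau(w)=-\int W(\tau z-w)W'(z)\,dz$. Both functions vanish outside $[-6,6]$. Both are bounded by $C\tau$, because $\int W'=0$. With $p=\partial_1w$,

$$\int K_\tau(w)=\int\frac{K_\tau(w)}{1+p^2}-\int G_\tau(w)\,\partial_1\Big(\frac p{1+p^2}\Big),$$

and hence

$$\Big|\int K_\tau(w)\Big|\le C\tau\int1\{|w|\le6\}\,\frac{1+|\partial_1^2w|}{1+(\partial_1w)^2}. \tag{3.7}$$

The difference

$$(v_j-w)(\xi)=\sum_{i=j}^{k-1}\ell^{-2(i-j)}\bar Z_i(\ell^{i-j}\xi)$$

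and its gradient are bounded by $2$. Its second derivatives are bounded by $C(k-j)$. So (3.7) is at most $C\ell^{-2(k-j)}(1+k-j)S_j$. Note that $\rho_j^2/h_j=\rho_L^2/h_L$, and sum over $j\le k$. The terms with $j>k$ are handled by exchanging the two copies, which leaves each $S_j$ unchanged.

*Case 2: $d\ge4$.* Here $j=k=L$, $\tau=1$ and $w=v_L$. Also $K_1=G^{(d)}$ for a smooth $G$ supported in $[-6,6]$.

Say that a smooth periodic function $\psi$ has order $i$ if $\psi$ and each of its derivatives are bounded by a constant times $(1+|\nabla w|)^{-i}$. Put $\omega=(1+|\nabla w|^2)^{-1}$. As $\alpha<2$, (3.2) bounds the derivatives of $w$ of order two and higher. Thus $\omega$ has order $2$, and $\omega\nabla w$ has order $1$. For $p\ge1$,

$$\int G^{(p)}(w)\,\psi=\int G^{(p)}(w)\,\omega\psi-\int G^{(p-1)}(w)\operatorname{div}(\psi\omega\nabla w).$$

In both terms on the right, the order of the last factor has risen by at least one. Start from $p=d$ and $\psi=1$, and apply the identity $d$ times to all resulting terms. We obtain $2^d$ integrals $\int G^{(p)}(w)\psi$ with $0\le p\le d$ and $\psi$ of order $d$. Each is at most $CS_L$ in absolute value. □

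For $d=3$ the function $q+u_{L-1}$ need not be concave. The next lemma repairs it.

**LEMMA 3.3.** *Let $d=3$ and $\varepsilon=c_1L^{-1/2}$. If $c_1=c_1(a,\delta)$ is small and $L$ is large, then with probability at least $1-\delta/2$ there is a smooth $u$ with $|u|\le a$ and $|\nabla^2u|\le2a$ that agrees with $u_{L-1}$ on a subset of $I^2$ of area at least $1/2$.*

**PROOF.** Write $u_k-u_{k-1}=\sum_j\psi_{kj}$, where $\psi_{kj}(x)=h_k(\varphi\Lambda_{kj})(x/\rho_k-j)$. This function is supported in $Q_{kj}=\rho_k(j+[-1,1]^2)$, and

$$|\nabla^2\psi_{kj}|\le C\varepsilon,\qquad|\nabla^3\psi_{kj}|\le C\varepsilon/\rho_k.$$

For fixed $k$, each point lies in at most nine of these squares.

Put $\tilde u_0=0$. Obtain $\tilde u_k$ from $\tilde u_{k-1}$ by adding only those $\psi_{kj}$ for which $|\nabla^2\tilde u_{k-1}|\le a$ throughout $Q_{kj}$. By induction, $|\nabla^2\tilde u_k|\le a+C\varepsilon$ everywhere. Also $|\tilde u_k|\le C\varepsilon$ and $|\nabla^3\tilde u_k|\le C\varepsilon/\rho_k$. For large $L$, the function $u=\tilde u_{L-1}$ thus obeys the stated bounds.

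Call $x$ good if $\max_{k<L}|\nabla^2u_k(x)|\le a/2$. For such $x$, every $\psi_{kj}$ with $x\in Q_{kj}$ is added. Indeed, if this holds before step $k$, then $\nabla^2\tilde u_{k-1}(x)=\nabla^2u_{k-1}(x)$, and $\nabla^2\tilde u_{k-1}$ varies by at most $C\varepsilon\le a/2$ over $Q_{kj}$. Hence $u(x)=u_{L-1}(x)$ at good points.

For fixed $x$, the sequence $\nabla^2u_k(x)$ has independent centered increments of size at most $C\varepsilon$. By Kolmogorov's inequality, $x$ fails to be good with probability at most $CL\varepsilon^2/a^2=Cc_1^2/a^2$. Choose $c_1$ to make this at most $\delta/4$. Markov's inequality for the area of the remaining points completes the proof. □

**PROOF OF THEOREM 1.2.** We first choose $L$ and $\varepsilon$.

- If $d=3$, let $L$ be the largest integer with $\rho_L\ge n^{-1/(8s+8)}$, and take $\varepsilon$ from Lemma 3.3.
- If $d\ge4$, let $L$ be the largest integer with $\rho_L\ge n^{-1/(4s+d+1)}$, and take $\varepsilon=c_1\rho_L^{2-\alpha}$. Then $h_L=c_1\rho_L^2$. We fix $c_1$ so small that $|\nabla^2u_{L-1}|\le C\varepsilon\sum_{k<L}\rho_k^{\alpha-2}\le Cc_1\le2a$.

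In both cases $\varepsilon\to0$. For a small constant $\beta>0$, put

$$\gamma=\beta\Big(\frac{h_L}{n\rho_L^D}\Big)^{1/2},\qquad f=1+g,$$

with $g$ as in (3.5).

For $i\ge1$ we have $|\nabla^iu_{k-1}|\le C_i\rho_k^{1-i}\le C_ih_k^{1-i}$. By the chain rule, the derivatives of $g_k$ of order $i$ are $O(\gamma h_k^{-1-i})$. Interpolation gives $\|g_k\|_s\le C\gamma h_k^{-1-s}$, and so $\|g\|_s\le C\gamma h_L^{-1-s}$. For $d\ge4$ this is at most

$$C\beta(n\rho_L^{4s+d+1})^{-1/2}\le C\beta.$$

For $d=3$ it is at most $n^{-1/4}$ times a power of $\log n$. Thus $f$ is a density with $\|f-1\|_s\le\delta$ when $\beta$ is small and $n$ is large.

Let $Q_n$ be the mixture of the laws $P_f^n$ over the random $f$. By Lemma 3.2 and Proposition 3.1, for small $\beta$,

$$\int\Big(\frac{dQ_n}{d\lambda^n}\Big)^2d\lambda^n=E\Big(1+\int g\bar g\,d\lambda\Big)^n\le E\exp\Big(C\beta^2\sum_{k=1}^LS_k\Big)\le e^{C'\beta^2}.$$

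We can therefore fix $\beta$ so that $Q_n$ is within $\delta/2$ of $\lambda^n$ in total variation.

It remains to bound $U_f(t)$. The integral in Lemma 3.1 equals

$$\gamma\sum_{k\in\mathcal K}\int_{I^D}W\Big(\frac{u(x)-u_{k-1}(x)}{h_k}\Big)dx. \tag{3.8}$$

For $d\ge4$, take $u=u_{L-1}$. Then (3.8) equals $\gamma$, and $\gamma\asymp n^{-1/2}\rho_L^{(3-d)/2}\asymp r_n$. So (1.5) holds, and we let $\pi_n$ be the law of $f$.

For $d=3$, take $u$ from Lemma 3.3. The integrands in (3.8) are nonnegative. They equal $1$ where $u=u_{L-1}$, because $|u_{L-1}-u_{k-1}|\le2h_k$. Hence (3.8) is at least

$$\tfrac12L\gamma=\tfrac12\beta c_1^{1/2}L^{3/4}n^{-1/2}\asymp r_n.$$

Let $\pi_n$ be the law of $f$ conditioned on (1.5), an event of probability at least $1-\delta/2$. The conditioning moves the mixture by at most $\delta/2$ in total variation. □

**PROOF OF THEOREM 1.1.** Propositions 2.1 and 2.2 give the upper bounds. For small $\delta$, the densities in (1.5) and the uniform density all lie in $\mathbb F(s,M)$. By Theorem 1.2, every estimator errs by at least $cr_n/2$, with probability at least $(1-\delta)/2$, at one of them. This proves (1.3), and shows that $U_n(t)$ is rate optimal when $d=3$ or $s=0$. When $d\ge4$ and $s>0$, the upper bounds are $o(n^{-2/(d+1)})$, so (2.8) shows that it is not.

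For the lower bound in (1.4) we need two laws with the same moments and very different absolute means.

**LEMMA 3.4.** *For every integer $k\ge1$ and every $B\ge8$ there are symmetric laws $\mu_0,\mu_1$ on $[-B^{1/2}k^2,B^{1/2}k^2]$ with the same moments up to order $2k$, with second moment at most $8$, and with*

$$\int|\theta|\,d\mu_0\le8B^{-1/2},\qquad\int|\theta|\,d\mu_1\ge\tfrac12.$$

**PROOF.** Put $z_i=Bi^4$ for $1\le i\le k$. For polynomials $p$ of degree at most $k$, Lagrange interpolation gives

$$p(0)=w_0p(1)+\sum_{i=1}^kw_ip(z_i).$$

Here $w_0=\prod_iz_i/(z_i-1)\ge1$, and for $i\ge1$,

$$(z_i-1)|w_i|=\prod_{j\ne i}\frac{j^4}{|j^4-i^4|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\prod_{j\ne i}\frac{j^2}{j^2+i^2}\le2^{2-i}.$$

Hence $\sum_{i\ge1}|w_i|z_i\le8$. Consider the signed measure with masses $-1$ at $0$, $w_0$ at $1$ and $w_i$ at $z_i$. Its positive and negative parts have the same moments up to order $k$, and their common mass lies in $[1,2]$. Normalize both parts. Let $\mu_1$ and $\mu_0$ be the laws of $\pm z^{1/2}$, with a fair sign and $z$ drawn from the positive and the negative part, respectively. The stated bounds follow. □

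Now suppose $(d-5)s\ge2$, so that $D\ge5$. Put $b=1/\lceil n^{1/(2s+d)}\rceil$ and $k=\lceil\log n\rceil$. Divide $I^D$ into $b^{-D}$ cubes of side $b$, with centers $x_j$. Let $\phi$ be smooth, supported in $(-\frac12,\frac12)^d$, equal to $1$ on $[-\frac14,\frac14]^d$, and of integral zero. Set

$$\phi_j(x,y)=\phi\Big(\frac{x-x_j}b,\frac{y-q(x_j)}b\Big),\qquad f=1+\kappa\sum_j\theta_j\phi_j,\qquad\kappa=\frac{\beta b^s}{B^{1/2}k^2}.$$

We compare two priors. Under prior $i\in\{0,1\}$, the $\theta_j$ are independent with law $\mu_i$. Since $|\kappa\theta_j|\le\beta b^s$, we have $f\in\mathbb F(s,M)$ for small $\beta$. Write

$$Y(A)=\sum_j\theta_j\int_A\phi_j,\qquad\text{so that}\qquad P_f-\lambda=\kappa Y.$$

*Under prior 1 the quantile is well below $t$.* Let $\chi\ge0$ be smooth, not identically zero, and supported in $[-\frac14,\frac14]^D$, with $|\nabla^2\chi|\le2a$. Put

$$u(x)=b^2\sum_j\operatorname{sgn}(\theta_j)\,\chi((x-x_j)/b).$$

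For large $n$, the region between the graphs of $q$ and $q+u$ over the $j$th cube lies in $\{\phi_j=1\}$. Therefore

$$Y(\{y\le q+u\})=Y(\{y\le q\})+b^{D+2}\sum_j|\theta_j|\int\chi.$$

The first term is centered, with standard deviation $O(b^{d-D/2})=o(b^2)$. By Chebyshev's inequality, $b^D\sum_j|\theta_j|\ge1/4$ with probability tending to $1$. By Lemma 3.1 there is a $c_2>0$, independent of $B$, such that with probability tending to $1$,

$$t-U_f(t)\ge c_2\kappa b^2. \tag{3.9}$$

*Under prior 0 it is close to $t$.* Use the nets of Section 2. By (2.2), $|\int\Delta_i\phi_j|\le C\eta_ib^D$. Given the $|\theta_j|$, the signs are independent and fair. The sub-Gaussian maximal inequality gives

$$E\max_A\Big|\sum_j\theta_j\int\Delta_i\phi_j\Big|\le C\eta_ib^D\,\eta_i^{-D/4}\,E\Big(\sum_j\theta_j^2\Big)^{1/2}\le Cb^2(\eta_i/b^2)^{1-D/4}.$$

Fix $K\ge1$, and stop the chain at the index $m$ with $Kb^2\le\eta_m<2Kb^2$. By (2.1), $|Y(A)-Y(A_m)|\le CKb^{D+2}\sum_j|\theta_j|$. Since $D>4$, we obtain

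$$E\|Y\|_{\mathbb A}\le Cb^2\big(K^{1-D/4}+KB^{-1/2}\big).$$

Choose $K$, and then $B$, to make this at most $c_2b^2/20$. By (2.7) and Markov's inequality, with probability at least $9/10$,

$$t-U_f(t)\le\|P_f-\lambda\|_{\mathbb A}\le c_2\kappa b^2/2. \tag{3.10}$$

*The two priors cannot be distinguished.* Each $\phi_j$ is supported in its own cube of side $b$, and this cube has probability $b^d$ whatever the $\theta_j$ are. Condition on which observations fall in which cube. The groups are then independent under both mixtures.

For a cube containing $N$ observations, the two mixture densities of the rescaled points $z_1,\dots,z_N$ differ by

$$\sum_{S\subset\{1,\dots,N\},\ |S|>k}\kappa^{|S|}\Big(\int\theta^{|S|}\,d(\mu_1-\mu_0)\Big)\prod_{i\in S}\phi(z_i).$$

The terms are orthogonal, so the squared $L_2$ norm is at most $4\sum_{i>k}\binom Ni(Cb^{2s})^i$. Also $E\binom Ni\le(nb^d)^i/i!$ and $nb^{2s+d}\le1$. Summing over the cubes bounds the total variation distance between the mixtures by

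$$b^{-D}\Big(\sum_{i>k}\frac{C^i}{i!}\Big)^{1/2}.$$

This tends to zero, because $b^{-D}\le Cn$ and $k\ge\log n$.

In view of (3.9) and (3.10), for large $n$ every estimator errs by at least $c_2\kappa b^2/4$ with probability at least $2/5$ under one of the two priors. Since $\kappa b^2\asymp r_n^*(\log n)^{-2}$, the lower bound in (1.4) follows. □
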